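# Eliciting Probabilities from Ranks by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya and Roth (2016) show that a ranking of randomized events can reveal probabilities to arbitrary precision, using only relative comparisons, from any expected utility maximizer with strictly increasing utility. We give a shorter proof. We make the auxiliary probabilities proportional to $1, 1/2, \ldots, 1/m$ and count how often each event appears in the top $m$ positions. For $n\ge 2$ mutually exclusive and exhaustive events, these frequencies are within $(n-1)/m$ of the agent's probabilities. For $n$ arbitrary events, pairing each with its complement gives an error below $1/m$ from a list of $2nm$ events. The count is the classical lower quota argument for Jefferson–D'Hondt apportionment.

**Keywords.** Belief elicitation, rank order elicitation, scoring rule, apportionment.
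**JEL Codes.** C60, D81, D83.

## 1. Introduction

A lender or aid agency often needs probabilities that only members of a community know. Respondents may be uncomfortable stating such numbers, and payments meant to encourage accuracy can distort the answers of those who dislike risk (Delavande, Giné, and McKenzie, 2011). It is therefore useful to know how much can be learned by paying for a ranking.

Bhattacharya and Roth (2016), henceforth BR, show that a ranking can reveal the probabilities themselves to any desired precision, whatever the agent's attitude to risk. They give two schemes. The first compares the events of interest with coins of known bias, and its analysis is immediate. The second compares the events only with one another, after scaling their probabilities by known weights. The guarantee for this second scheme, their Proposition 2, is their central result.

In this paper, we prove that result by a single count. Suppose the unknown probabilities $p_i$ sum to one, and choose the weights so that the agent is in effect sorting the numbers $p_i/j$ for $j\le m$. Exactly $\lfloor mp_i\rfloor$ of the numbers with index $i$ are at least $1/m$. There are at most $m$ such numbers altogether, so all of them land in the top $m$ positions. The share of those positions held by index $i$ thus falls short of $p_i$ by less than $1/m$. Since the shares also sum to one, none can be much too large.

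The original proof uses weights in arithmetic progression. It singles out the most likely event, brackets every other probability between two multiples of that event's probability, computes the widths of the brackets in two cases, and then passes from ratios to levels. The count needs none of these steps, and it supplies an explicit estimate. It also extends to arbitrary events without BR's passage to the $2^n$ cells that they generate.

Our argument borrows from the literature on apportionment. Awarding $m$ seats to the $m$ largest quotients $p_i/j$ is the method of Jefferson and D'Hondt. The fact that party $i$ receives at least $\lfloor mp_i\rfloor$ seats is its well-known *lower quota* property (Balinski and Young, 1982), which we prove in place. Our contribution is to see that BR's scheme can be made to carry out this apportionment. The schemes and their incentive property are due to BR, who refer to Lambert (2011) for earlier rank-based rules.

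Within belief elicitation, the closest other work we know is the frequency method of Schlag and Tremewan (2021), which rewards a correct guess of the outcome counts in $m$ independent trials. The probability of the counts $(k_i)$ is proportional to $\prod_i\prod_{j\le k_i}p_i/j$, so their respondent also selects the $m$ largest quotients. Their method needs several realizations of the outcome, whereas a ranking needs one. Karni (2009) and Hossain and Okui (2013) obtain robustness to risk attitudes with numerical reports.

Section 2 defines the payment rule and establishes truthfulness. Section 3 recovers probabilities, with the new proof in Section 3.2. Section 4 describes a shorter report that achieves the same bound, and Section 5 concludes. The proofs rely on no outside results.

## 2. Rank-Based Scoring Rules

Fix a list of $N$ events and prizes $0\le a_1<\cdots<a_N$. Under a *rank-based scoring rule*, the agent assigns the events to positions $1,\ldots,N$ and collects $a_k$ whenever the event in position $k$ occurs. Position $N$ is the top. A ranking is *truthful* if the agent's probabilities weakly increase with position, so ties may be broken in any way. The rule is *proper* if every expected utility maximizer with strictly increasing utility strictly prefers each truthful ranking to each untruthful one.

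The following fact is BR's Lemma 1(i). We prove it by the exchange argument familiar from the rearrangement inequality.

**Lemma 1.** *If the listed events are mutually exclusive, the payoff from each truthful ranking strictly first-order stochastically dominates the payoff from each untruthful one. In particular, the rule is proper.*

*Proof.* At most one event occurs, so the payoff distribution depends only on the probability placed in each position. All truthful rankings therefore give the same distribution. In an untruthful ranking, some position $k$ holds a strictly more likely event than position $k+1$. Exchanging the two moves positive probability from $a_k$ to $a_{k+1}$ and changes nothing else. Each such exchange is a strict improvement and there are finitely many rankings, so repeated exchanges end at a truthful one. □

Because the lemma gives dominance, the results below apply equally to any agent whose preferences strictly respect first-order stochastic dominance.

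## 3. From Ranks to Probabilities

Let $E_1,\ldots,E_n$ be the events of interest and let $p_i$ be the agent's probability of $E_i$. The designer's random draws have known distributions and are independent of $(E_1,\ldots,E_n)$. We number the schemes and the first two propositions as BR do.

### 3.1. Comparisons with Known Probabilities

For completeness, we first record the scheme that uses coins. The argument here is BR's.

**Scheme 1.** *Take the events $E_1,\ldots,E_n$ together with coin flips of success probabilities $1/m,\ldots,(m-1)/m$. Independently of all of them, select one item uniformly at random. Intersect each item with the event that it is selected, and apply a rank-based scoring rule to these intersections.*

**Proposition 1.** *For arbitrary events, Scheme 1 is proper. If a truthful ranking places $k$ coins below $E_i$, then $k/m\le p_i\le (k+1)/m$.*

*Proof.* The intersections are mutually exclusive, so Lemma 1 applies. All probabilities have been scaled by the same factor, so the $k$ coins below $E_i$ are those with probabilities $1/m,\ldots,k/m$, and the rest are above it. □

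### 3.2. Comparisons among the Events Themselves

The second scheme has no coins against which to read off a probability. A truthful ranking reveals only how the ratios $p_i/p_{i'}$ compare with known numbers.

**Scheme 2.** *Fix weights $r_1\ge\cdots\ge r_m>0$ with $n\sum_j r_j=1$.*

- *Draw one pair $(i,j)$ with $1\le i\le n$ and $1\le j\le m$, giving $(i,j)$ probability $r_j$. Let $R^i_j$ be the event that $(i,j)$ is drawn.*
- *Apply a rank-based scoring rule to the $nm$ events $E_i\cap R^i_j$.*

We call the weights *harmonic* if $r_j=c/j$, where $c>0$ is the normalizing constant. These weights do not depend on the agent's beliefs.

As an example, take harmonic weights with $m=10$ and $p=(0.53,\,0.31,\,0.16)$. The three events contribute five, three, and one quotients $p_i/j$ of size at least $1/10$. These fill the top nine positions, and the tenth goes to $0.53/6$. Counting the top ten gives the estimate $(0.6,\,0.3,\,0.1)$.

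**Proposition 2.** *(i) For arbitrary events and weights, Scheme 2 is proper. (ii) Suppose that $E_1,\ldots,E_n$, with $n\ge2$, are mutually exclusive and exhaustive, and that the weights are harmonic. Given any truthful ranking, let $k_i$ be the number of events in the top $m$ positions that have index $i$. Then*

$$\left|\,p_i-\frac{k_i}{m}\right|<\frac{n-1}{m}\qquad\text{for all } i.$$

*Hence, for any $\epsilon>0$, taking $m\ge (n-1)/\epsilon$ recovers every $p_i$ to within $\epsilon$.*

*Proof.* The $R^i_j$ are mutually exclusive, so (i) follows from Lemma 1.

For (ii), call a listed event *heavy* if its probability is at least $c/m$. The event $E_i\cap R^i_j$ has probability $cp_i/j$, so it is heavy exactly when $j\le mp_i$. There are thus $\lfloor mp_i\rfloor$ heavy events with index $i$, and at most $\sum_i mp_i=m$ in all. A truthful ranking puts the heavy events above the others, so they all lie in the top $m$ positions. Therefore

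$$k_i\ \ge\ \lfloor mp_i\rfloor\ >\ mp_i-1. \tag{1}$$

The $n$ errors $p_i-k_i/m$ are each less than $1/m$ and sum to zero, so each is also greater than $-(n-1)/m$. □

Ties and zero probabilities need no separate treatment, and the case $n=1$ is trivial. The required $m$ is of order $n/\epsilon$, as in the original proof.[^1]

### 3.3. Arbitrary Events

BR remove the partition assumption by eliciting the probabilities of all $2^n$ cells generated by the events. Proposition 2 can be used in the same way if the joint distribution is wanted. For the individual probabilities, it is enough to add the complements.

**Corollary 1.** *Let $E_1,\ldots,E_n$ be arbitrary, and apply Scheme 2 with harmonic weights to the $2n$ events $E_1,\overline{E}_1,\ldots,E_n,\overline{E}_n$. The rule is proper. Given a truthful ranking, keep only the $2m$ listed events built from $E_i$ or $\overline{E}_i$, and let $k_i$ be the number built from $E_i$ among the highest $m$ of these. Then $|p_i-k_i/m|<1/m$.*

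*Proof.* Properness is Proposition 2(i). The retained events are truthfully ordered and have probabilities $cp_i/j$ and $c(1-p_i)/j$ for $j\le m$. The proof of Proposition 2(ii) does not use the value of $c$, so it applies to the two-event partition $\{E_i,\overline{E}_i\}$. □

A list of $2n\lceil 1/\epsilon\rceil$ events therefore gives precision $\epsilon$ under any correlation structure.

## 4. Implementation

The estimate in Proposition 2 uses only the counts $k_i$, and the designer can ask for these directly. Keep the assumptions of part (ii). Have the agent divide $m$ tokens among the $n$ events, placing $k_i$ on $E_i$. Say that $E_i\cap R^i_j$ is *covered* if $j\le k_i$, and pay one fixed positive prize if a covered event occurs. The agent wins with probability

$$c\sum_i p_i\left(1+\frac12+\cdots+\frac1{k_i}\right), \tag{2}$$

where an empty sum is zero.

**Proposition 3.** *Under the assumptions of Proposition 2(ii), every allocation that maximizes (2) satisfies $|p_i-k_i/m|<(n-1)/m$ for all $i$.*

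*Proof.* It suffices to establish (1). Suppose $k_i<\lfloor mp_i\rfloor$, so that $E_i\cap R^i_{k_i+1}$ is heavy but not covered. There are $m$ covered events and at most $m$ heavy ones, so some covered event is not heavy. Let $\ell$ be its index. Then $\ell\ne i$, and $E_\ell\cap R^\ell_{k_\ell}$ is not heavy either. Moving a token from $E_\ell$ to $E_i$ strictly increases (2), a contradiction. □

Expression (2) helps explain the choice of weights. Harmonic sums approximate logarithms, so (2) is a discrete analogue of the logarithmic scoring rule, paid in chances of a prize in the manner of Roth and Malouf (1979) and Hossain and Okui (2013). It is also the objective of Thiele's proportional approval voting, whose connection to the D'Hondt method is established by Brill, Laslier, and Skowron (2018).

## 5. Conclusion

BR's theorem rests on two elementary facts. An agent ranks mutually exclusive events truthfully, because correcting a misordered pair moves probability to a larger prize. With harmonic weights on a partition, the top $m$ positions of that ranking then apportion $m$ seats according to the agent's beliefs, and the seat shares approximate the probabilities.

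[^1]: The last step of BR's proof treats each $p_i$, other than the largest, as confined to a known interval of length $2/(2m-1)$, although the endpoints depend on the unknown largest probability. With their weights and $n=20$, $m=5$, the beliefs proportional to $(9,9,0,\ldots,0)$ and $(9,9,1,\ldots,1)$ share a truthful ranking, yet their values of $p_2$ differ by $1/4>2/9$. The step can be repaired by bounding the ratios first and then normalizing. The count avoids this additional estimate.
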